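\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\RS}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blk}{blk}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Cayley Transform Method for Inverse Eigenvalue Problems That Converges from Every Starting Point under a Sharp Commutator Condition}
\author{Claude}
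\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze a damped inexact Cayley transform method for the square symmetric inverse eigenvalue problem. The usual hypothesis of an invertible Jacobian at an accumulation point is weakened to negative curvature of the residual on the kernel of the Jacobian. The weaker hypothesis holds everywhere if a commutator norm $\gamma$ of the data is smaller than the least gap $d$ between the prescribed eigenvalues. In that case the problem is solvable, and the method converges quadratically to a solution from every starting point, with an explicit bound on the number of iterations. The threshold $\gamma<d$ is sharp. For the additive problem with distinct eigenvalues, the condition gives exactly $n!$ real solutions and lowers the constant $2\sqrt3$ in Hadeler's solvability theorem to the optimal value $2$.
\end{abstract}

\section{Introduction}

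Let $A_0,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with $A_1,\dots,A_m$ linearly independent. For $\vc\in\RS^m$, let $\lambda_1(\vc)\le\dots\le\lambda_n(\vc)$ be the eigenvalues of
\begin{equation}\label{eq:A}
A(\vc)=A_0+\sum_{j=1}^m c_jA_j .
\end{equation}
Given $\vl^*=(\lambda_1^*,\dots,\lambda_n^*)^\top$ with $\lambda_1^*\le\dots\le\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a zero of
\begin{equation}\label{eq:f}
f(\vc)=(\lambda_1(\vc)-\lambda_1^*,\dots,\lambda_n(\vc)-\lambda_n^*)^\top .
\end{equation}
Its applications are surveyed in \cite{ChuGolub}. Suppose that the prescribed values have multiplicities $n_1,\dots,n_\ell$, where $\ell\ge2$. Throughout the paper the problem is \emph{square}, that is,
\[
m=\sum_{a=1}^{\ell}\frac{n_a(n_a+1)}2 .
\]
For distinct eigenvalues this is the classical setting $m=n$. We write
\[
d=\min\{|\lambda_i^*-\lambda_j^*|:\lambda_i^*\ne\lambda_j^*\}.
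\]

The Cayley transform method of Friedland, Nocedal and Overton \cite{FNO} solves $f(\vc)=\mathbf 0$ without computing an eigendecomposition at each step. Bai, Chan and Morini \cite{BCM} gave an inexact version, and multiple eigenvalues were treated further in \cite{Aishima,SLJ}. These are local methods.

Ling and Xu \cite{LingXu} combined the inexact method with the backtracking strategy of Eisenstat and Walker \cite{EW}. For distinct eigenvalues, their main theorem states that the iterates converge with R-order $\beta\in(1,2]$, provided that they have an accumulation point at which the Jacobian is invertible. Later global results are of a similar kind. For the Riemannian Gauss--Newton method of Yao, Bai, Jin and Zhao \cite{YBJZ}, accumulation points are stationary, and convergence is quadratic if one of them is a regular solution. Yu, Wang, Shen and Li \cite{YWSL} recently proved the corresponding result for a Cayley transform method for inverse singular value problems. The Riemannian Levenberg--Marquardt method of \cite{AOT} needs only an error bound, but it must still approach a solution. The lift and projection method \cite{ChenChu,BWB} is only guaranteed to descend until it is stationary. None of these theorems tells us, before the computation, that a solution will be found.

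Conditions on the data alone are known from solvability theory. In the \emph{additive} problem one has $A(\vc)=A_0+\diag(\vc)$, where $A_0=(a_{ij})$ has zero diagonal and the prescribed eigenvalues are distinct. Put
\[
g=\max_i\Big(\sum_j a_{ij}^2\Big)^{1/2}.
\]
Hadeler \cite{Hadeler} proved that a solution exists if $d>2\sqrt3\,g$, and Laborde \cite{Laborde} proved this if $d>2\|A_0\|_2$; see also \cite{ChuGolub}. These results do not say that a Newton-type method finds a solution from an arbitrary point.

Our aim is to replace the hypothesis of \cite{LingXu} by a weaker one that can be verified in advance. We keep the Cayley direction and change the line search. The results are as follows.
\begin{enumerate}
\item The iterates always lie in a compact set. If the method does not stop, and the residual has negative curvature on the kernel of the Jacobian at one accumulation point, then the iterates converge Q-quadratically to a solution (Theorem \ref{th:main}(i)). An invertible Jacobian is the case of a trivial kernel. Multiple eigenvalues are allowed.
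\item Let $\gamma$ be the commutator norm defined in \eqref{eq:gamma}. If $\gamma<d$, then the method reaches or converges to a solution from \emph{every} starting point. With $\omega=1-\gamma/d$ and initial residual $r_0$, it attains $\|f(\vc^k)\|\le\varepsilon d$ within
\[
O\big(\omega^{-3}(r_0/d)^4+\omega^{-1}\big)+\lceil\log_2\log_2(1/\varepsilon)\rceil
\]
iterations, where the implied constant is absolute (Theorem \ref{th:main}(ii)). Moreover, every local minimizer of $\|f\|$ is then a solution (Corollary \ref{cor:land}).
\item For the additive problem, $\gamma\le2g\le2\|A_0\|_2$. The problem is solvable if $\gamma\le d$, and it has exactly $n!$ solutions if $\gamma<d$ (Corollary \ref{cor:add}). This contains the theorems of Hadeler and Laborde.
\item For every $n\ge2$ and every list of distinct eigenvalues, convergence from every starting point fails for suitable additive problems with $\gamma>d$ arbitrarily close to $d$ (Example \ref{ex:sharp}).
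\end{enumerate}

To our knowledge, the commutator condition and these consequences are new. It is a real restriction, since it asks the family to commute approximately on the scale of the gap. We make no claim of convergence from every point for arbitrary families, and our examples with $\gamma<d$ all have distinct eigenvalues. Unlike \cite{AOT}, we do not treat nonisolated solutions.

Section 2 describes the method, and Section 3 proves the main theorem. Section 4 adds a safeguard that excludes breakdown for arbitrary square problems. Section 5 treats the additive and multiplicative problems and shows that the threshold is sharp.

\section{A Damped Inexact Cayley Transform Method}

We use $\ip{M}{M'}=\tr(M^\top M')$ and $[M,M']=MM'-M'M$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_2$ denotes the spectral norm. Let $\Lambda=\diag(\vl^*)$. The matrix $\blk M$ keeps those entries of $M$ for which $\lambda_i^*=\lambda_j^*$, and $\off M=M-\blk M$. For distinct eigenvalues, $\blk M$ is the diagonal part of $M$. Define $Y(M)$ by
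\[
[Y(M)]_{ij}=\frac{M_{ij}}{\lambda_j^*-\lambda_i^*}\quad\text{if }\lambda_i^*\ne\lambda_j^*,\qquad [Y(M)]_{ij}=0\quad\text{otherwise}.
\]
Then $Y(M)$ is skew-symmetric when $M$ is symmetric, and
\begin{equation}\label{eq:Y}
[Y(M),\Lambda]=Y([M,\Lambda])=\off M,\quad \|Y(M)\|\le\frac{\|M\|}{d},\quad \ip{Y(M)}{M'}=\ip{M}{Y(M')}.
\end{equation}
For symmetric $Z=\off Z$, the Cayley transform
\[
U(Z)=\big(I+\tfrac12Y(Z)\big)\big(I-\tfrac12Y(Z)\big)^{-1}
\]
is an orthogonal matrix.

Our merit function is the least squares residual of \cite{ChenChu,YBJZ}, with $\vc$ eliminated. Let $\V$ be the span of $A_1,\dots,A_m$. For an orthogonal matrix $P$, put $\V_P=P^\top\V P$, and let $\vc(P)$ minimize $\|A(\vc)-P\Lambda P^\top\|$. This is a linear least squares problem whose matrix does not depend on $P$. Set
\[
B=B(P)=P^\top A(\vc(P))P,\qquad N=N(P)=\Lambda-B,\qquad r=r(P)=\|N\| .
\]
The functions $\vc(P)$ and $N(P)$ are smooth, and $N\perp\V_P$. The Hoffman--Wielandt inequality \cite{HW} gives
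\begin{equation}\label{eq:HW}
\|f(\vc(P))\|\le r(P).
\end{equation}
Conversely, $r(P)\le\|f(\vc)\|$ if the columns of $P$ are eigenvectors of $A(\vc)$, ordered by increasing eigenvalue.

The \emph{Jacobian} at $P$ is the linear map
\[
J_P:\V_P\to\{M=M^\top=\blk M\},\qquad J_P\Delta=\blk\Delta .
\]
Both spaces have dimension $m$. For distinct eigenvalues and $P=[\vp_1,\dots,\vp_n]$, its matrix is the familiar $(\vp_i^\top A_j\vp_i)$. The Cayley transform method \cite{FNO} solves $J_P\Delta=\blk N$, forms $Z=\off(B+\Delta)=\off(\Delta-N)$, and replaces $P$ by $PU(Z)$.

Newton's method with a line search can stall at a singular Jacobian \cite{Powell}. Such points are therefore the ones we must understand. For $\Delta\in\ker J_P$, put
\begin{equation}\label{eq:chi}
\chi_P(\Delta)=\ip{N}{[Y(\Delta),\Delta]} .
\end{equation}
By Lemma \ref{lem:cayley} below, this is the second derivative of $\frac12r(PU(t\Delta))^2$ at $t=0$. We say that $P$ satisfies the \emph{kernel condition} if
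\[
\chi_P(\Delta)<0\qquad\text{for all nonzero }\Delta\in\ker J_P .
\]
This holds trivially if $J_P$ is invertible. Two quantities will be used to verify it:
\begin{equation}\label{eq:gamma}
q(P)=\max_{\Delta\in\V_P,\ \|\Delta\|=1}\|Y([\Delta,B])\|,\qquad
\gamma=\max_{P^\top P=I}\ \max_{S\in\V,\ \|S\|=1}\|[S,A(\vc(P))]\| .
\end{equation}
The function $q$ is continuous, and $q(P)\le\gamma/d$ by \eqref{eq:Y}.

The number $\gamma$ depends only on the data and has a simple upper bound. Let $\hat A_1,\dots,\hat A_m$ be an orthonormal basis of $\V$, and let $\hat A_0$ be the component of $A_0$ orthogonal to $\V$. Then $A(\vc(P))=\hat A_0+\sum_ix_i\hat A_i$ with $\|\mathbf x\|\le\|\vl^*\|$. Hence
\begin{equation}\label{eq:gammabound}
\gamma\le\|C_0\|_2+\|\vl^*\|\,\|C_1\|_2 ,
\end{equation}
where the columns of $C_0$ and $C_1$ are the vectorized commutators $[\hat A_j,\hat A_0]$ and $[\hat A_j,\hat A_i]$, respectively, for $1\le i,j\le m$.

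Line searches that exploit negative curvature are classical \cite{MS}. Here no separate direction of negative curvature is computed. A very long Newton direction is almost a kernel vector, so it has the required curvature itself. The last term in test \eqref{eq:test} turns this into a definite decrease.

\begin{algo}[Damped inexact Cayley transform method]\label{al:main}
Choose any orthogonal $P_0$, for instance an ordered eigenvector matrix of $A(\vc)$ at an initial guess $\vc$. For $k=0,1,2,\dots$ do:
\begin{description}
\item[step 1.] Compute $\vc^k=\vc(P_k)$, $N_k=N(P_k)$ and $r_k=r(P_k)$. If $r_k=0$, stop with the solution $\vc^k$.
\item[step 2.] Set $\tau=1$ and find $\Delta\in\V_{P_k}$ such that
\begin{equation}\label{eq:inexact}
\|J_{P_k}\Delta-\blk N_k\|\le\min\{1/10,\ r_k/d\}\,r_k .
\end{equation}
If there is no such $\Delta$, then $J_{P_k}$ is singular. In that case set $\tau=0$ and take any nonzero $\Delta\in\ker J_{P_k}$; if $\chi_{P_k}(\Delta)\ge0$, stop (\emph{breakdown}).
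\item[step 3.] Set $Z=\off(\Delta-\tau N_k)$. If $\tau=0$ or $\|Z\|>d$, multiply $\tau$, $\Delta$ and $Z$ by $d/\|Z\|$.
\item[step 4.] Halve $\tau$, $\Delta$ and $Z$ as often as necessary, until
\begin{equation}\label{eq:test}
r(P_kU(Z))^2\le\Big(1-\frac\tau2\Big)r_k^2-\frac{(r_k+\|Z\|)\|Z\|^3}{d^2}.
\end{equation}
\item[step 5.] Set $P_{k+1}=P_kU(Z)$.
\end{description}
\end{algo}

The algorithm uses neither $\gamma$ nor $q$, and it solves no eigenvalue problem after the start. It differs from the method of \cite{LingXu} in four respects. The merit function includes the off-diagonal residual, the whole generator $Y(Z)$ is damped, the test has a higher-order term, and a kernel vector is used when \eqref{eq:inexact} cannot be met.

\section{Convergence Analysis}

We first estimate the effect of one step. We then study the iteration near a point that satisfies the kernel condition, and finally we count the iterations when $q<1$. Exact arithmetic is assumed.

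\begin{lemma}\label{lem:cayley}
Let $Z=\off Z$ be symmetric, and put $s=\|Z\|$ and $U=U(Z)$. Then $U\Lambda U^\top=\Lambda+Z+E$, where
\[
\|Z+E\|\le s,\qquad \|E\|\le\frac{s^2}{\sqrt2\,d},\qquad
\big\|E-\tfrac12[Y(Z),Z]\big\|\le\frac{3s^3}{8d^2}.
\]
Moreover, $\|U-I\|\le s/d$.
\end{lemma}

\begin{proof}
Put $K=\frac12Y(Z)$ and $M=I-K$. Since $K$ is skew-symmetric, $\|M^{-1}\|_2\le1$. Its nonzero singular values occur in pairs, so $\kappa:=\|K\|_2\le s/(2\sqrt2\,d)$. By \eqref{eq:Y},
\[
(I+K)\Lambda(I-K)-(I-K)\Lambda(I+K)=2[K,\Lambda]=Z .
\]
Multiplying by $M^{-1}$ on the left and by $M^{-\top}$ on the right gives $Z+E=M^{-1}ZM^{-\top}$. This proves the first bound. From $M^{-1}=I+KM^{-1}$ and $M^{-\top}=I-KM^{-\top}$ we obtain
\[
E=K(Z+E)-ZKM^{-\top},\qquad E-[K,Z]=KE+ZK^2M^{-\top}.
\]
Thus $\|E\|\le2\kappa s$ and $\|E-[K,Z]\|\le3\kappa^2s$. Finally, $U-I=2KM^{-1}$.
\end{proof}

The next lemma links curvature to commutators. A second-order formula for $\|f\|^2$ in the eigenbasis of $A(\vc)$ appears in \cite{ChenChu,BWB}. We need an identity that is valid at every $P$.

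\begin{lemma}\label{lem:comm}
Let $P$ be orthogonal, let $\Delta\in\V_P$, and let $Z=\off Z$ be symmetric. Then
\begin{align}
\ip{N}{[Y(Z),\Delta]}&=\ip{Z}{Y([\Delta,B])}-\ip{Z}{\Delta},\label{eq:id}\\
\|\off\Delta\|&\le\big(q(P)+2r/d\big)\|\Delta\| .\label{eq:offbound}
\end{align}
Consequently,
\begin{equation}\label{eq:chiq}
\chi_P(\Delta)\le-(1-q(P))\|\Delta\|^2\qquad\text{for }\Delta\in\ker J_P .
\end{equation}
If $r(P)=0$, then $q(P)<1$, the kernel condition, and the invertibility of $J_P$ are equivalent.
\end{lemma}

\begin{proof}
Since $N=\Lambda-B$, \eqref{eq:Y} gives
\[
Y([N,\Delta])=Y([\Delta,B])-\off\Delta .
\]
The left side has norm at most $2r\|\Delta\|/d$, which proves \eqref{eq:offbound}. By cyclicity of the trace and \eqref{eq:Y},
\[
\ip{N}{[Y(Z),\Delta]}=\ip{Y(Z)}{[N,\Delta]}=\ip{Z}{Y([N,\Delta])},
\]
and \eqref{eq:id} follows. Taking $Z=\Delta$ gives \eqref{eq:chiq}. If $r(P)=0$, then $\chi_P=0$ and $q(P)$ is the maximum of $\|\off\Delta\|$ over unit $\Delta\in\V_P$. Each of the three conditions then says that $\ker J_P=\{0\}$.
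\end{proof}

Let $r=r(P)>0$. We call a nonzero pair $(\tau,\Delta)\in[0,1]\times\V_P$ an \emph{admissible step} at $P$ if
\[
R:=\blk(\Delta-\tau N),\qquad Z:=\Delta-\tau N-R,\qquad s:=\|Z\|
\]
satisfy $\|R\|\le\tau r/10$ and $s\le d$. Every pair tested in step 4 is admissible. Since $\Delta\perp N$ and $Z\perp R$, we have $s^2+\|R\|^2=\|\Delta\|^2+\tau^2r^2$. In particular,
\begin{equation}\label{eq:Ds}
s>0\qquad\text{and}\qquad\|\Delta\|\le s .
\end{equation}
We write $\psi=\ip{Z}{Y([\Delta,B])}$, so that $|\psi|\le q(P)s^2$.

\begin{lemma}\label{lem:step}
Every admissible step satisfies
\begin{equation}\label{eq:key}
r(PU(Z))^2\le\Big(1-\frac{3\tau}5\Big)r^2-(1-\tau)(s^2-\psi)+\frac{(r+s)s^3}{d^2}.
\end{equation}
Hence it passes test \eqref{eq:test} whenever
\begin{equation}\label{eq:suff}
\frac{2(r+s)s^3}{d^2}\le\frac{\tau r^2}{10}+(1-\tau)(s^2-\psi).
\end{equation}
\end{lemma}

\begin{proof}
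Write $Y=Y(Z)$ and $r_+=r(PU(Z))$. The matrix $P(B+\Delta)P^\top$ belongs to the family \eqref{eq:A}. With $E$ from Lemma \ref{lem:cayley}, it follows that
\begin{equation}\label{eq:rplus}
r_+\le\|\Lambda+Z+E-B-\Delta\|=\|(1-\tau)N-R+E\| .
\end{equation}
Square this inequality and use $-2\ip RE\le\|R\|^2+\|E\|^2$ and Lemma \ref{lem:cayley}. The result is
\begin{equation}\label{eq:sq}
r_+^2\le\Big(1-\frac{9\tau}{10}\Big)^2r^2+\frac{\tau^2r^2}{100}+(1-\tau)\ip{N}{[Y,Z]}+\frac{(r+s)s^3}{d^2}.
\end{equation}

Because $\ip{N}{[Y,N]}=0$, identity \eqref{eq:id} gives
\[
\ip{N}{[Y,Z]}=\psi-\ip{Z}{\Delta}-\ip{N}{[Y,R]} .
\]
The two orthogonality relations yield
\[
\ip Z\Delta=s^2+\tau\ip ZN=s^2-\tau^2r^2-\tau\ip RN\ge s^2-1.1\,\tau^2r^2 .
\]
Also $\|Y\|_2\le s/(\sqrt2\,d)\le1/\sqrt2$, so $|\ip N{[Y,R]}|\le\sqrt2\,r\|R\|\le0.15\,\tau r^2$. After these bounds are inserted in \eqref{eq:sq}, the coefficient of $r^2$ is
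\begin{align*}
&(1-0.9\tau)^2+0.01\tau^2+(1-\tau)(1.1\tau^2+0.15\tau)\\
&\qquad=(1-\tau)(1-\tau+\tau^2)+\tau\big(0.1\tau(1-\tau)+0.35(1-\tau)+0.02\tau\big)\\
&\qquad\le1-\tau+0.4\tau .
\end{align*}
This proves \eqref{eq:key}, and the second assertion is immediate.
\end{proof}

\begin{corollary}\label{cor:finite}
Unless the algorithm stops in step 1 or step 2, the loop in step 4 is finite and $r_{k+1}<r_k$.
\end{corollary}

\begin{proof}
Scale the step by $\theta\downarrow0$. The left side of \eqref{eq:suff} is $O(\theta^3)$. If $\tau>0$, the right side is $\theta\tau r^2/10+O(\theta^2)$. If $\tau=0$, then $Z=\Delta$, and by \eqref{eq:id} the right side is $-\theta^2\chi_P(\Delta)>0$. The decrease is strict because $s>0$.
\end{proof}

We now show that the iteration cannot slow down near a nonsolution that satisfies the kernel condition, even if the Jacobian is singular there.

\begin{lemma}\label{lem:escape}
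Suppose that $P_*$ satisfies the kernel condition and $r(P_*)>0$. Then there is $\epsilon>0$ such that, whenever $\|P-P_*\|\le\epsilon$, every admissible step at $P$ with $\tau+s\le\epsilon$ satisfies \eqref{eq:suff}. In particular, no breakdown occurs at such $P$.
\end{lemma}

\begin{proof}
Otherwise there are orthogonal matrices $P^{(j)}\to P_*$ and admissible steps $(\tau_j,\Delta_j)$ at $P^{(j)}$ with $\tau_j+s_j\to0$ and
\begin{equation}\label{eq:fail}
\frac{\tau_j\,r(P^{(j)})^2}{10}+(1-\tau_j)(s_j^2-\psi_j)<Cs_j^3
\end{equation}
for a constant $C$. Since $\psi_j=O(s_j^2)$ and $r(P_*)>0$, this forces $\tau_j=O(s_j^2)$. Hence $\Delta_j-Z_j=O(s_j^2)$. Along a subsequence, $\Delta_j/s_j$ and $Z_j/s_j$ therefore have a common limit $\hat\Delta$, which is a unit vector in $\ker J_{P_*}$. Drop the first term of \eqref{eq:fail}, divide by $s_j^2$ and pass to the limit. By \eqref{eq:id} we obtain $-\chi_{P_*}(\hat\Delta)\le0$, contrary to the kernel condition.

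A kernel vector with $\chi_P\ge0$ violates \eqref{eq:suff} at every scale. This proves the last assertion.
\end{proof}

The following lemma describes the final phase.

\begin{lemma}\label{lem:local}
Let $\sigma\in(0,1]$. Suppose that $\|J_{P_k}\Delta\|\ge\sigma\|\Delta\|$ for all $\Delta\in\V_{P_k}$ and that $0<r_k\le\sigma^2d/6$. Then the full step $\tau=1$ is accepted, and
\[
r_{k+1}\le\frac{3r_k^2}{\sigma^2d}\le\frac{r_k}2,\qquad \|P_{k+1}-P_k\|\le\frac{3r_k}{2\sigma d}.
\]
\end{lemma}

\begin{proof}
Write $r=r_k$. Since $J_{P_k}$ is invertible, step 2 returns $\tau=1$ and a matrix $\Delta$ with $\sigma\|\Delta\|\le1.1\,r$. Thus $s^2\le\|\Delta\|^2+r^2$ gives $s\le3r/(2\sigma)\le d$, and step 3 does not rescale. By \eqref{eq:rplus}, \eqref{eq:inexact} and Lemma \ref{lem:cayley},
\[
r(P_kU(Z))\le\frac{r^2}{d}+\frac{s^2}{\sqrt2\,d}\le\frac{3r^2}{\sigma^2d}\le\frac r2 .
\]
Moreover, $(r+s)s^3/d^2\le9r^4/(\sigma^4d^2)\le r^2/4$. Hence \eqref{eq:test} holds. The bound on $\|P_{k+1}-P_k\|$ follows from Lemma \ref{lem:cayley}.
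\end{proof}

When $q<1$, the progress of an iteration can be bounded with no information on the Jacobian.

\begin{lemma}\label{lem:progress}
Let $\omega\in(0,1]$, and suppose that $q(P_k)\le1-\omega$ and $r_k>0$. Then iteration $k$ does not break down, and step 4 makes at most $\lceil\log_2(4(1+r_k/d)/\omega)\rceil$ halvings. With $x_k=r_k^2/d^2$, at least one of the following holds:
\begin{enumerate}
\item[\rm(a)] $x_{k+1}\le\frac78x_k$;
\item[\rm(b)] $x_k\ge\omega/32$ and $x_k^2-x_{k+1}^2\ge2^{-14}\omega^3$;
\item[\rm(c)] $x_k<\omega/32$ and $x_k-x_{k+1}\ge2^{-9}\omega^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Breakdown is excluded by \eqref{eq:chiq}. Write $r=r_k$. By \eqref{eq:Ds}, $s^2-\psi\ge\omega s^2$. So \eqref{eq:suff} holds as soon as
\begin{equation}\label{eq:accept}
\tau\le\tfrac12\qquad\text{and}\qquad(r+s)s\le\omega d^2/4 .
\end{equation}
The first trial has $s\le d$, which gives the bound on the number of halvings.

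Now let $\tau$ and $s$ refer to the accepted step. If it is the first trial, then $\tau=1$ or $s=d$. Otherwise the pair $(2\tau,2s)$ violates \eqref{eq:accept}. In both cases,
\[
\tau>\tfrac14\qquad\text{or}\qquad(r+s)s>\omega d^2/16 .
\]
The first alternative and \eqref{eq:test} give (a). The second gives $x_k-x_{k+1}\ge\omega s^2/(16d^2)$, and we distinguish two cases.

If $s\ge r$, then $s^2>\omega d^2/32$, so $x_k-x_{k+1}\ge2^{-9}\omega^2$. If $s<r$, then $x_k>\omega/32$ and $s>\omega d^2/(32r)$, so $x_k-x_{k+1}\ge2^{-14}\omega^3/x_k$. Hence (c) holds when $x_k<\omega/32$. When $x_k\ge\omega/32$, both cases give
\[
x_k^2-x_{k+1}^2\ge x_k(x_k-x_{k+1})\ge2^{-14}\omega^3,
\]
which is (b).
\end{proof}

We can now prove the main theorem. We write $\ln_+x=\max\{0,\ln x\}$.

\begin{theorem}\label{th:main}
Let the IEP be square, and let Algorithm \ref{al:main} start from any orthogonal matrix $P_0$.
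\begin{enumerate}
\item[\rm(i)] Suppose that $\{P_k\}$ is infinite and that one of its accumulation points $P_*$ satisfies the kernel condition. Then $\vc^*=\vc(P_*)$ solves the IEP, $J_{P_*}$ is invertible, and the full step is accepted for all large $k$. Moreover, $r_k\to0$ and $(\vc^k,P_k)\to(\vc^*,P_*)$, both Q-quadratically.
\item[\rm(ii)] Let $\omega\in(0,1]$, and suppose that $q(P_k)\le1-\omega$ at every iterate. This is true for every $P_0$ if
\[
\gamma\le(1-\omega)d .
\]
Then the algorithm does not break down. Either it stops at a solution, or the conclusions of {\rm(i)} hold. For each $\varepsilon\in(0,\frac12]$, we have $\|f(\vc^k)\|\le\varepsilon d$ at every iterate with
\begin{equation}\label{eq:count}
k\ge\frac{2^{14}}{\omega^3}\Big(\frac{r_0}d\Big)^4+\frac{16}\omega+15\ln_+\frac{12r_0}{\omega d}+1+\Big\lceil\log_2\log_2\frac1\varepsilon\Big\rceil .
\end{equation}
\end{enumerate}
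\end{theorem}

\begin{proof}
(i) The sequence $r_k$ decreases to $r(P_*)$. Suppose that $r(P_*)>0$, and take $\epsilon$ from Lemma \ref{lem:escape}. For infinitely many $k$ we have $\|P_k-P_*\|\le\epsilon$. At each such $k$, the accepted step is either the first trial or half of a rejected trial. Hence it satisfies $\tau+s\ge\min\{1,d,\epsilon/2\}$. By \eqref{eq:test}, $r_k^2$ then decreases by at least
\[
\tau\,r(P_*)^2/2+s^4/d^2,
\]
which is bounded away from zero. This cannot happen infinitely often.

Thus $r(P_*)=0$. By \eqref{eq:HW}, $\vc^*$ is a solution, and by Lemma \ref{lem:comm}, $J_{P_*}$ is invertible. By continuity there is $\sigma>0$ for which the hypotheses of Lemma \ref{lem:local} hold whenever $P_k$ lies in a certain ball about $P_*$. In this ball,
\begin{equation}\label{eq:tail}
r_{k+1}\le\min\{r_k/2,\ Cr_k^2\},\qquad\|P_{k+1}-P_k\|\le Cr_k ,
\end{equation}
where $C$ denotes a constant independent of $k$. Choose an iterate so close to $P_*$ that $\|P_k-P_*\|+2Cr_k$ is less than the radius of the ball. By induction, all later iterates remain in the ball and form a Cauchy sequence. Its limit is $P_*$, and $\|P_k-P_*\|\le2Cr_k$. The functions $r$ and $\vc(\cdot)$ are Lipschitz continuous, so $\|\vc^k-\vc^*\|+\|P_k-P_*\|$ lies between two positive multiples of $r_k$. Q-quadratic convergence now follows from \eqref{eq:tail}.

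(ii) Lemma \ref{lem:progress} excludes breakdown. If the sequence is infinite, it has an accumulation point $P_*$, because the orthogonal group is compact. Then $q(P_*)\le1-\omega$, so (i) applies by \eqref{eq:chiq}.

Next we count the iterations with $r_k>\omega d/12$, using Lemma \ref{lem:progress} and the monotonicity of $x_k$. Since $2/\ln(8/7)<15$, at most $1+15\ln_+(12r_0/(\omega d))$ of them are of type (a). At most $2^{14}\omega^{-3}x_0^2$ are of type (b), and at most $16/\omega$ are of type (c).

Once $r_k\le\omega d/12$, inequality \eqref{eq:offbound} gives $\|\off\Delta\|\le(1-5\omega/6)\|\Delta\|$ on $\V_{P_k}$. Therefore
\[
\|J_{P_k}\Delta\|^2=\|\Delta\|^2-\|\off\Delta\|^2\ge\tfrac\omega2\|\Delta\|^2 ,
\]
and Lemma \ref{lem:local} applies with $\sigma^2=\omega/2$. The numbers $u_k=6r_k/(\omega d)$ satisfy $u_k\le\frac12$ and $u_{k+1}\le u_k^2$. After $j$ more iterations the residual is at most $2^{-2^j}d$. Together with \eqref{eq:HW}, this proves the last assertion.
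\end{proof}

The constants in \eqref{eq:count} have not been optimized, but they do not depend on $n$. By Lemma \ref{lem:comm}, $q<1$ near every solution with an invertible Jacobian. Thus the inequality $q<1$ extends the classical regularity assumption to points that are far from any solution. The theorem also gives information about the problem itself.

\begin{corollary}\label{cor:land}
If the IEP is square and $\gamma<d$, then it has a solution, the Jacobian is invertible at every solution, and every local minimizer of $\|f\|$ is a solution.
\end{corollary}

\begin{proof}
The first two assertions follow from Theorem \ref{th:main}(ii) and Lemma \ref{lem:comm}. Let $\bar\vc$ be a local minimizer of $\|f\|$, and let $\bar P$ be an ordered eigenvector matrix of $A(\bar\vc)$. We have $\|f(\vc)\|\le\|A(\vc)-\bar P\Lambda\bar P^\top\|$, with equality at $\bar\vc$. So $\bar\vc$ is a local minimizer of the convex right side. It follows that $\bar\vc=\vc(\bar P)$ and $r(\bar P)=\|f(\bar\vc)\|$.

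By \eqref{eq:HW} and the continuity of $\vc(\cdot)$, the matrix $\bar P$ is a local minimizer of $r$. If $r(\bar P)>0$, step 2 provides a direction at $\bar P$. All sufficiently short steps in this direction satisfy \eqref{eq:accept}, and so they reduce $r$ strictly. This is a contradiction.
\end{proof}

\section{A Safeguarded Cayley Transform Method}

If $\gamma\ge d$, Algorithm \ref{al:main} may break down. A gradient step of explicit length removes this possibility and makes all accumulation points stationary, as in \cite{YBJZ,YWSL}. By Lemma \ref{lem:cayley}, the derivative of $\frac12r(PU(Z))^2$ at $Z=0$ is $Z\mapsto\ip NZ$. Hence $P$ is stationary exactly when $\off N(P)=0$.

\begin{algo}[Safeguarded method]\label{al:safe}
Proceed as in Algorithm \ref{al:main}, with the following changes.
\begin{description}
\item[step 2$'$.] In case of breakdown, set $Z=0$ and go to step 5$'$.
\item[step 5$'$.] Set $\tilde P_k=P_kU(Z)$, $G_k=\off N(\tilde P_k)$ and $t_k=d/(d+2r(\tilde P_k))$. Then set
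\[
P_{k+1}=\tilde P_kU(-t_kG_k).
\]
\end{description}
\end{algo}

\begin{theorem}\label{th:safe}
For every square IEP and every $P_0$, Algorithm \ref{al:safe} either stops at a solution or generates an infinite sequence whose accumulation points are all stationary. Theorem \ref{th:main} remains valid for this algorithm.

In particular, let the prescribed eigenvalues be distinct. Suppose that $\{\vc^k\}$ has an accumulation point $\vc^*$ at which $A(\vc^*)$ has simple eigenvalues and $f'(\vc^*)$ is invertible. Then $\vc^*$ is a solution, and the conclusions of Theorem \ref{th:main}{\rm(i)} hold.
\end{theorem}

\begin{proof}
Put $\tilde r_k=r(\tilde P_k)$, and apply Lemma \ref{lem:cayley} with $Z=-t_kG_k$. This gives
\begin{align*}
r_{k+1}^2\le\|N(\tilde P_k)+Z+E\|^2
&\le\tilde r_k^2-2t_k\|G_k\|^2+\Big(1+\frac{\sqrt2\,\tilde r_k}d\Big)t_k^2\|G_k\|^2\\
&\le\tilde r_k^2-t_k\|G_k\|^2 .
\end{align*}
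Since $\tilde r_k\le r_k$ and $t_k\ge d/(d+2r_0)$, we obtain $G_k\to0$. Also $\|P_{k+1}-\tilde P_k\|\le\|G_k\|/d$, so $\off N(P_k)\to0$.

The additional step does not increase $r$, and it moves the iterate by at most $r_k/d$. Thus \eqref{eq:tail} and all the decrease estimates of Section 3 are preserved. Under the hypotheses of Lemmas \ref{lem:escape}, \ref{lem:local} and \ref{lem:progress}, step 2$'$ is never invoked. Hence the proof of Theorem \ref{th:main} applies.

For the last assertion, compactness provides an accumulation point $P_*$ with $\vc(P_*)=\vc^*$. It is stationary, so $P_*^\top A(\vc^*)P_*$ is diagonal. The matrix of $J_{P_*}$ is therefore $f'(\vc^*)$ with its rows permuted, and the kernel condition holds.
\end{proof}

The last assertion is the convergence statement of \cite{LingXu} for the present method, with Q-quadratic convergence of $(\vc^k,P_k)$ in place of R-order $\beta$.

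\section{Examples}

In this section the prescribed eigenvalues are distinct and $m=n$. The examples are worked out analytically, and no numerical experiments are reported.

\begin{example}[The additive problem]\label{ex:add}
Let $A(\vc)=A_0+\diag(\vc)$, where $A_0=(a_{ij})$ has zero diagonal. Let $L$ be the Laplacian of the graph with edge weights $a_{ij}^2$. For all $\vc$ and $\vv$,
\[
\|[\diag(\vv),A(\vc)]\|^2=\sum_{i,j}a_{ij}^2(v_i-v_j)^2=2\vv^\top L\vv\le4g^2\|\vv\|^2 .
\]
Consequently,
\begin{equation}\label{eq:lap}
\gamma=\sqrt{2\lambda_{\max}(L)}\le2g\le2\|A_0\|_2 .
\end{equation}
\end{example}

\begin{corollary}\label{cor:add}
The additive problem is solvable if $\gamma\le d$, and in particular if $d\ge2g$. If $\gamma<d$, it has exactly $n!$ real solutions, and Algorithm \ref{al:main} reaches or converges to one of them from every starting point. With $P_0=I$ and $\omega=1-\gamma/d$, it attains $\|f(\vc^k)\|\le\varepsilon d$ within $O(n^2\omega^{-3})+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations.
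\end{corollary}

\begin{proof}
Replace $A_0$ by $tA_0$, where $0\le t\le1$. This replaces $\gamma$ by $t\gamma$. The set of pairs $(t,\vc)$ for which $\vc$ is a solution is compact, since $\lambda_1^*\le c_i\le\lambda_n^*$.

If $\gamma<d$, the Jacobian is invertible at each such pair by Corollary \ref{cor:land}. By the implicit function theorem and compactness, the number of solutions is independent of $t$. At $t=0$ it is $n!$. If $\gamma=d$, take a limit of solutions as $t\uparrow1$.

The remaining claims follow from Theorem \ref{th:main}(ii), because $P_0=I$ gives
\[
r_0^2=\|A_0\|^2=\tr L\le n\gamma^2/2 . \qedhere
\]
\end{proof}

Friedland \cite{Friedland} showed that there are at most $n!$ complex solutions. Thus all of them are real when $\gamma<d$. To compare the conditions, let every off-diagonal entry of $A_0$ equal $a>0$. Then $\gamma=\sqrt{2n}\,a$, whereas the thresholds of Hadeler and Laborde are $2\sqrt{3(n-1)}\,a$ and $2(n-1)a$.

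\begin{example}[The multiplicative problem]
Let $G$ be positive definite with unit diagonal. We seek $\vc$ such that $\diag(\vc)G$ has the prescribed eigenvalues. This is the IEP for
\[
A(\vc)=G^{1/2}\diag(\vc)G^{1/2}.
\]
In general this family does not commute. Put $F=G-I$, and assume that $h^2:=\max_i\sum_jF_{ij}^2<1$. The Gram matrix of $A_1,\dots,A_n$ is $(G_{ij}^2)$, which is strictly diagonally dominant. The right side of the normal equations for $\vc=\vc(P)$ has entries of modulus at most $\|\Lambda\|_2$. Hence
\[
\max_i|c_i|\le\frac{\|\Lambda\|_2}{1-h^2},\qquad \|A(\vv)\|^2\ge(1-h^2)\|\vv\|^2 .
\]
With $C=\diag(\vc)$ and $V=\diag(\vv)$ we have $[A(\vv),A(\vc)]=G^{1/2}(VFC-CFV)G^{1/2}$. Its norm is at most $2h\|G\|_2\|\vv\|\max_i|c_i|$. Theorem \ref{th:main}(ii) and Corollary \ref{cor:land} therefore apply, for every starting point, whenever
\[
d>\frac{2h\,\|G\|_2\,\|\Lambda\|_2}{(1-h^2)^{3/2}} .
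\]
\end{example}

\begin{example}[Sharpness]\label{ex:sharp}
Let $n\ge2$, and let $\vl^*$ be any list of distinct eigenvalues. Choose $i$ with $\lambda_{i+1}^*-\lambda_i^*=d$, and put $\mu=(\lambda_i^*+\lambda_{i+1}^*)/2$. Consider the additive problem with
\[
A_0=a(\ve_i\ve_{i+1}^\top+\ve_{i+1}\ve_i^\top),\qquad a>0 .
\]
By \eqref{eq:lap}, $\gamma=2a=2g$. Let $\bar P$ be the identity matrix with columns $i$ and $i+1$ replaced by $(\ve_i-\ve_{i+1})/\sqrt2$ and $(\ve_i+\ve_{i+1})/\sqrt2$. Then $\bar\vc=\vc(\bar P)$ has $\bar c_i=\bar c_{i+1}=\mu$ and $\bar c_j=\lambda_j^*$ for all other $j$. Moreover,
\[
N(\bar P)=\frac{\gamma-d}2\,(\ve_i\ve_i^\top-\ve_{i+1}\ve_{i+1}^\top).
\]
This matrix is diagonal and orthogonal to the range of $J_{\bar P}$. So $\bar P$ is stationary, and \eqref{eq:inexact} has no solution there if $\gamma\ne d$. The kernel of $J_{\bar P}$ is spanned by $\Delta=\ve_i\ve_{i+1}^\top+\ve_{i+1}\ve_i^\top$, and
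\[
\chi_{\bar P}(\Delta)=\Big(\frac\gamma d-1\Big)\|\Delta\|^2 .
\]
There are three cases.

If $\gamma<d$, then $\bar P$ is a stationary point that is not a solution. The gradient, Gauss--Newton and Levenberg--Marquardt steps vanish there. Algorithm \ref{al:main} leaves along the kernel and finds a solution.

If $\gamma=d$, then $\bar\vc$ is a solution with a singular Jacobian.

If $\gamma>d$, then Algorithm \ref{al:main} breaks down at $\bar P$, and Algorithm \ref{al:safe} stays there. Suppose also that $\gamma$ is close enough to $d$ for $\mu\pm a$ to remain the $i$th and $(i+1)$st eigenvalues of $A(\bar\vc)$, and to remain simple. With $y=(c_i+c_{i+1})/2$ and $z=(c_i-c_{i+1})/2$, we have near $\bar\vc$
\[
\|f(\vc)\|^2=2(y-\mu)^2+2\Big(\sqrt{z^2+a^2}-\frac d2\Big)^2+\sum_{j\ne i,i+1}(c_j-\lambda_j^*)^2 .
\]
Thus $\bar\vc$ is a strict local minimizer of $\|f\|$ and is not a solution. For $n=2$ the problem has no solution at all, since the two eigenvalues of $A(\vc)$ differ by at least $2a$.
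\end{example}

Example \ref{ex:sharp} shows that the condition $\gamma<d$ in Theorem \ref{th:main}(ii) and Corollary \ref{cor:land} cannot be replaced by $\gamma<\theta d$ for any $\theta>1$. It also shows that the constant $2$ in the solvability condition $d\ge2g$ is optimal.

\end{document}
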